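# Exact conditions for persistence of the plug-in rule, and a rate-optimal correction, in classification of high dimensional binary data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study classification with $d$ independent Bernoulli variables and $n$ training vectors per class, when the parameters form a triangular array. Park and Ghosh (2007) gave separate sufficient conditions for persistence and for non-persistence of the plug-in rule, assuming $d\asymp n^\nu$ and probabilities at distance at least $n^{-\beta}$, $\beta<1$, from 0 and 1. We find the error of the rule up to $o(1)$, and a necessary and sufficient condition for persistence, for arbitrary $d$ and probabilities as small as $(2+\varepsilon)(\log\log n)/n$. Besides estimation noise there is a second cause of non-persistence, a bias, which no smoothing of the individual frequencies removes. We then replace the logarithms of the counts by truncated harmonic numbers. The resulting linear rule needs no tuning and no condition on the probabilities. It attains the minimax error exponent under Hellinger separation up to absolute constants.

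*Keywords:* Persistence; Triangular array; Plug-in rule; Bias; Hellinger distance; Minimax error

## 1. Introduction

When the number of variables grows with the sample size, small estimation errors accumulate, and a classifier built from consistent estimates may stay far from the Bayes error. Limiting errors for proportional growth of $d$ and $n$ were obtained by Meshalkin and Serdobol'skii (1979). The noise variance $2d/n$ appearing below is familiar from that literature. Bickel and Levina (2004) and Fan and Fan (2008) studied independence rules for continuous data with $d\gg n$.

For binary data, Park and Ghosh (2007) proved that the plug-in rule is persistent if the signal to noise ratio of the Bayes score diverges and its variance is at least of order $d/n$. They also found cases of non-persistence under a Lyapunov condition. Park (2009) studied convergence rates on structured parameter spaces. Berend and Kontorovich (2015) gave finite sample bounds in the symmetric model of weighted voting.

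Minimax classification has been studied for multinomial samples by Huang and Meyn (2012) and Gerber and Polyanskiy (2024). Canonne et al. (2017) treated the two-sample testing problem for Bernoulli products.

This paper answers two questions:

1. For exactly which arrays is the plug-in rule persistent? We settle this on a class containing all the arrays of Park and Ghosh, without assuming that the Bayes score is asymptotically normal.
2. How much signal does the plug-in rule need, and how much does the best classifier need?

To describe the second answer, let $H$ be the sum of the squared Hellinger distances of the coordinates. Let $\sigma^2=2d/n\to\infty$, and let $\lambda/n$ be the smallest Bernoulli variance. Persistence is guaranteed when $H$ is of larger order than the entry below, and can fail when it is of the same order.

| | $\lambda\ge(2+\varepsilon)\log\log n$ | unrestricted probabilities |
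|---|---|---|
| plug-in rule | $\sigma+\sigma^2/\lambda$ | $\sigma^2\log n$ |
| best possible, attained by the harmonic rule | $\sigma$ | $\sigma^{3/2}$ |

In comparison, Theorem 3.1 of Park and Ghosh requires $\lambda$ to grow polynomially, and $H$ to be at least of order $\sigma^2$ up to logarithms.

Section 2 fixes notation. Section 3 treats the plug-in rule. Section 4 introduces the harmonic rule and proves its optimality. The longer calculations are in the appendices.

## 2. Model and notations

The two classes have prior probability $\frac12$ each. The coordinates of $X$ are independent Bernoulli variables with parameters $p_i$ in class 1 and $q_i$ in class 2. These parameters and $d$ depend on $n\ge2$.

Write $p_i(1)=p_i$ and $p_i(0)=1-p_i$, and similarly for $q_i$. In a sum $\sum_{i,x}$ over $i\le d$ and $x\in\{0,1\}$, we abbreviate $p_i(x),q_i(x)$ to $p,q$. Let $N_{ji}(x)$ be the number of training vectors of class $j$ whose $i$th coordinate is $x$. The symbols $P_j$, $E_j$, $\operatorname{var}_j$ refer to the training data together with an independent $X$ from class $j$.

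The Bayes score and the plug-in score are
$$\delta=\sum_{i=1}^d\log\frac{p_i(X_i)}{q_i(X_i)},\qquad \hat\delta=\sum_{i=1}^d\big[u(N_{1i}(X_i))-u(N_{2i}(X_i))\big],\tag{1}$$
where $u(k)=\log(k+1/n)$. This is the rule of Park and Ghosh, including their correction for zero counts. Each rule chooses class 1 when its score is positive. The error probabilities are denoted by $L_d^*$ and $L_{n,d}$.

**Definition 2.1** (Greenshtein and Ritov, 2004). A rule is *persistent* if its error probability minus $L_d^*$ tends to 0.

For two laws let $h^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, and let $h_i^2$ be this distance for the $i$th pair of Bernoulli laws. Put
$$H=\sum_{i=1}^dh_i^2,\qquad \sigma^2=\frac{2d}n,\qquad \lambda=n\min_i\min\{p_i(1-p_i),\,q_i(1-q_i)\}.$$
The letters $c,C$ denote positive absolute constants that may change from line to line.

Since $E_1e^{-\delta/2}=\prod_i(1-h_i^2/2)\le e^{-H/2}$, Markov's inequality and symmetry give
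$$P_1(\delta\le H/2)\le e^{-H/4},\qquad P_2(\delta\ge-H/2)\le e^{-H/4}.\tag{2}$$
In particular, $H\to\infty$ implies $L_d^*\to0$. We also use the following identity, for $B\sim\mathrm{Bin}(n,p)$ with $p>0$:
$$E\frac1{(B+1)\cdots(B+k)}=\frac{P(\mathrm{Bin}(n+k,p)\ge k)}{(n+1)\cdots(n+k)\,p^k}.\tag{3}$$

## 3. Characterization of persistence of the plug-in rule

Condition A of Park and Ghosh requires that $d/n^\nu$ have a positive finite limit for some $\nu>0$, and that $n^{-\beta}<p_i,q_i<1-n^{-\beta}$ for some $\beta\in(0,1)$. We use a weaker condition, which does not involve $d$.

**Condition B.** $\lambda\to\infty$ and $\lambda e^{-\lambda}(\log n)^2\to0$.

This holds whenever $\lambda\ge(2+\varepsilon)\log\log n$. The first two lemmas describe the mean and the fluctuations of $\hat\delta-\delta$. Define the bias $b_j=E_j(\hat\delta-\delta)$.

**Lemma 3.1.** *Under Condition B, with $o(1)$ uniform in $i$ and $x$,*
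$$b_1=\sum_{i,x}(1+o(1))\frac{p-q}{2nq},\qquad b_2=\sum_{i,x}(1+o(1))\frac{p-q}{2np}.\tag{4}$$
*For large $n$,*
$$|b_j|\le D:=\sum_{i,x}\frac{|p-q|}{n\min(p,q)}\le2\sigma\sqrt{H/\lambda}+H/\lambda.\tag{5}$$

**Lemma 3.2.** *Under Condition B, for $j=1,2$:*

1. $\operatorname{var}_j(\hat\delta-\delta)\le C(\sigma^2+H/\lambda)$ *for large $n$.*
2. *If $\liminf\sigma>0$ and $H=o(\lambda\sigma^2)$, then $\hat\delta=\delta+b_j+U+o_p(\sigma)$ under $P_j$, where $\sup_t|P_j(U\le t\sigma\mid X)-\Phi(t)|\to0$ in probability.*

**Proofs.** See Appendix A.

Let $K_1=E_1\delta$ and $K_2=-E_2\delta$, and put $\kappa=1+\max_i\big|\log\frac{p_i(1-q_i)}{q_i(1-p_i)}\big|$.

**Lemma 3.3.** *If $\lambda>0$, then $H\le K_j\le C\kappa H$ and $\operatorname{var}_j\delta\le C\kappa K_j$.*

**Proof.** Take $j=1$ and $t=\log(p/q)$. The two values of $t$ for a coordinate have opposite signs, so $|t|\le\kappa-1$. We have
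$$H=\sum_{i,x}p(1-e^{-t/2})^2,\qquad K_1=\sum_{i,x}p(t-1+e^{-t}),\qquad \operatorname{var}_1\delta\le\sum_{i,x}pt^2.$$
Now use the elementary inequalities
$$(1-e^{-t/2})^2\le t-1+e^{-t}\le C(1+|t|)(1-e^{-t/2})^2,\qquad t^2\le C(1+|t|)(t-1+e^{-t}).\quad\square$$

### 3.1. Error of the rule and persistence

Define the shifted margins $M_1=\delta+b_1$ and $M_2=-\delta-b_2$. They do not depend on the training data. By passing to subsequences, the two parts of the next theorem cover every sequence $d$.

**Theorem 3.1.**

1. *If $d/n\to0$, the plug-in rule is persistent for every array.*
2. *If $\liminf d/n>0$ and Condition B holds, then*
$$L_{n,d}=\tfrac12E_1\Phi(-M_1/\sigma)+\tfrac12E_2\Phi(-M_2/\sigma)+o(1).\tag{6}$$
*In this case the rule is persistent if and only if*
$$P_j(|\delta|>\varepsilon,\ M_j\le t\sigma)\to0\quad\text{for all }\varepsilon,t>0\text{ and }j=1,2.\tag{7}$$

**Proof.** (1) This is the standard total variation argument. Let $P,Q$ be the two class laws. The plug-in rule is the Bayes rule for the product laws $\tilde P,\tilde Q$ with marginals $(N_{ji}(x)+1/n)/(n+2/n)$.

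The expected squared Hellinger distance between a Bernoulli law and its empirical law is at most $1/n$, by comparison with $\chi^2$. The squared distance between the empirical and the smoothed law is at most $2/n^2$. Hence
$$E\sum_ih^2(p_i,\tilde p_i)\le4d/n,\qquad E\sum_ih^2(q_i,\tilde q_i)\le4d/n.\tag{8}$$
Since $h^2$ is subadditive over products and $\mathrm{TV}\le h$,
$$L_{n,d}-L_d^*\le E\,\mathrm{TV}(P,\tilde P)+E\,\mathrm{TV}(Q,\tilde Q)\le4\sqrt{d/n}.$$

(2) It suffices to argue along subsequences. If $H\le\sigma^2\sqrt\lambda$, then (6) follows from Lemma 3.2(2) by conditioning on $X$, because $\Phi$ is Lipschitz.

If $H>\sigma^2\sqrt\lambda$, then $H\to\infty$ and $\sigma=o(H)$. Also $b_j=o(H)$ by (5), and so $\hat\delta-\delta=o_p(H)$ by Lemma 3.2(1). By (2), both sides of (6) tend to 0. This proves (6).

For the criterion, suppose first that $H\to\infty$. Then $L_d^*\to0$ and $|\delta|\to\infty$ in probability. By (6), persistence means that $M_j/\sigma\to\infty$ in $P_j$-probability for both $j$. This is (7).

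Suppose next that $H$ is bounded. Then $b_j=o(\sigma)$, so we may set $b_j=0$ in (6) and (7). The main term of (6) becomes the error of the randomized rule with score $\delta+\sigma Z$, where $Z$ is an independent standard normal variable. Since $|P-Q|=(P+Q)\tanh(|\delta|/2)$,
$$L_{n,d}-L_d^*=\tfrac12\sum_{j}E_j\big[\tanh(|\delta|/2)\,\Phi(-|\delta|/\sigma)\big]+o(1).$$
This tends to 0 if and only if
$$P_j(\varepsilon<|\delta|\le t\sigma)\to0\quad\text{for all }\varepsilon,t>0\text{ and }j=1,2.\tag{9}$$
Clearly (7) implies (9). Conversely, $P_1(\delta<-t\sigma)$ and $P_2(\delta>t\sigma)$ are at most $e^{-t\sigma}$, which is uniformly small for large $t$. Hence (9) implies (7). □

**Example 1.** Let $d\ge n$, $(p_1,q_1)=(\frac12,n^{-1/2})$ and $(p_2,q_2)=(n^{-1/2},\frac12)$, and let $p_i=q_i=\frac12$ otherwise. Then $H$ is bounded, $\delta\in\{0,\pm\log(\sqrt n-1)\}$ and $L_d^*\to\frac14$. By (9), the rule is persistent exactly when $d=o(n\log^2n)$. Thus persistence is possible with $d/n\to\infty$ and a Bayes error bounded away from $0$ and $\frac12$.

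When the log odds ratios are not too large, (7) reduces to a condition on numerical sequences. Let $m_1=K_1+b_1$, $m_2=K_2-b_2$ and $m=\max\{0,\min(m_1,m_2)\}$, with $\sigma/0=\infty$.

**Corollary 3.1.** *Assume Condition B, $\liminf d/n>0$ and $\kappa=O(\min(\sigma,\lambda))$. All three hold under Condition A with $\nu>1$. Then the plug-in rule is persistent if and only if $\min\{H,\sigma/m\}\to0$.*

**Proof.** Pass to a subsequence on which $H$ has a limit in $[0,\infty]$. If the limit is 0, then $\mathrm{TV}(P,Q)\to0$ and every rule is persistent.

If the limit is finite and positive, Lemma 3.3 and (5) give $m=O(\sigma)$ and $M_j=O_p(\sigma)$. By (2), $P_1(\delta>H/2)$ is bounded away from 0. So (7) fails, and so does the stated condition.

Let $H\to\infty$. When $|b_j|\le K_j/2$, we have $K_j\le2m_j$. When $|b_j|>K_j/2$, (5) and $H\le K_j$ give $K_j=O(\sigma^2/\lambda)$. In either case Lemma 3.3 gives $\operatorname{var}_jM_j=O(\sigma^2+\sigma|m_j|)$. Since $E_jM_j=m_j$, Chebyshev's inequality shows that $M_j/\sigma\to\infty$ in probability if and only if $m_j/\sigma\to\infty$. □

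**Remark.** Theorem 3.1 contains the theorem of the same number in Park and Ghosh. Their hypotheses give $\sigma^2=O(\operatorname{var}_j\delta)$, $\operatorname{var}_j\delta=o(K_j^2)$ and $\kappa=o(\lambda)$. Lemma 3.3 and (5) then give $b_j=o(K_j)$, and so $M_j/\sigma\to\infty$ in probability.

We next give conditions involving only the size of the signal.

**Theorem 3.2.** *Let $\liminf d/n>0$. Then $L_{n,d}\to0$ in each of the following cases:*

1. *Condition B holds and $H/(\sigma+\sigma^2/\lambda)\to\infty$.*
2. *The probabilities are arbitrary and $H/(\sigma^2\log n)\to\infty$.*

**Proof.** (1) We have $\sigma=o(H)$, and $b_j=o(H)$ by (5). Apply (2) and (6).

(2) We treat class 1; class 2 is symmetric. Write $\hat\delta=\log(P/\tilde Q)(X)-\log(P/\tilde P)(X)$. By (8), $\sum_ih^2(p_i,\tilde q_i)\ge H/2-O_p(\sigma^2)$. Applying (2) to $(P,\tilde Q)$, conditionally on the training data, shows that the first term exceeds $H/5$ with probability tending to 1.

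For the second term, if $B\sim\mathrm{Bin}(n,p)$ and $p>0$, then
$$\log\frac{p(n+2/n)}{B+1/n}\le\log\frac{(n+1)p}{B+1}+\frac{2+\log n}{B+1}.$$
By Jensen's inequality and (3), $E_1\log(P/\tilde P)(X)\le\sigma^2(2+\log n)$. The negative part of this logarithm has mean at most 1, since $P_1(\tilde P/P>e^t)\le e^{-t}$. The second term is therefore $O_p(\sigma^2\log n)=o_p(H)$. □

### 3.2. Non-persistence and sharpness

Neither order in Theorem 3.2 can be lowered.

**Theorem 3.3.** *Let $d/n\to\infty$. There are arrays with $L_d^*\to0$, on which the plug-in rule is not persistent, of each of the following kinds:*

1. *$\lambda\ge\lambda_0$ and $H\asymp\sigma+\sigma^2/\lambda_0$, for any given sequence $\lambda_0\le n/8$ satisfying Condition B.*
2. *$\lambda\ge1$ and $H\asymp\sigma^2\log n$.*

**Proof.** (1) Take $p_i=2\lambda_0/n\le\frac14$ and $q_i=p_i(1+\eta)$ for all $i$, where $0<\eta\to0$. Then $K_1\asymp H\asymp\sigma^2\lambda_0\eta^2$.

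In (4), each term of $b_1$ with $x=1$ equals $-(1+o(1))\eta/(2n)$. Each term with $x=0$ is at most $(\frac13+o(1))\eta/(2n)$. Hence
$$m_1\le C\sigma^2\lambda_0\eta^2-c\sigma^2\eta.$$
With these constants, choose $\eta=\max\{c/(C\lambda_0),(\sigma\lambda_0)^{-1/2}\}$. Then $H$ has the stated order and $m_1\le C\sigma$. Corollary 3.1 gives non-persistence.

(2) Give $\lceil\varepsilon\sigma^2\log n\rceil=o(d)$ coordinates the parameters $(\frac23,\frac13)$, and give the rest $(2/n,3/n)$. Then $H\asymp\sigma^2\log n$. By (A.1) in Appendix A, each coordinate of the first kind contributes a term to $\hat\delta$ with bounded second moment.

For a coordinate of the second kind put $B_j=N_{ji}(1)$; these counts have bounded moments. When $X_i=1$, its term is
$$\big(I(B_2=0)-I(B_1=0)\big)\log n+O(B_1+B_2).$$
When $X_i=0$, its term is $O((B_1^2+B_2^2)/n)$, because $|u(n)-u(n-k)|\le Ck^2/n$ for integers $0\le k\le n$. Under $P_1$ the term therefore has mean $2(e^{-3}-e^{-2}+o(1))(\log n)/n$ and second moment $O(\log^2n/n)$.

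For a small fixed $\varepsilon$ we obtain $E_1\hat\delta\le-c\sigma^2\log n$ and $\operatorname{var}_1\hat\delta=O(\sigma^2\log^2n)$. So $P_1(\hat\delta\le0)\to1$. □

Under Condition A with $\nu>1$ and $H\asymp n^\tau$, the critical exponent is thus
$$\tau^*=\max\Big\{\frac{\nu-1}2,\ \nu+\beta-2\Big\}.$$
The variance condition of Park and Ghosh forces $\tau\ge\nu-1$, by Lemma 3.3. The second branch of $\tau^*$ comes from the bias, and it is the larger one when $\nu>3-2\beta$.

**Example 2.** Let $d=n^4$, $p_i=\frac14$ and $q_i=\frac14+n^{-9/8}$. Then
$$\sigma\asymp n^{3/2},\qquad H\asymp K_j\asymp n^{7/4},\qquad -b_j\asymp n^{15/8}.$$
The signal dominates the noise, but the bias dominates both. The rule chooses class 2 with probability tending to 1, so $L_{n,d}\to\frac12$ while $L_d^*\to0$. This also shows that the relation $E\hat\delta=(1+o(1))E\delta$, stated in Lemma 3.4 of Park and Ghosh, does not follow from Condition A alone.

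## 4. A linear rule with optimal error exponent

Adding $\frac12$ to a count is the classical way to reduce the bias of its logarithm (Anscombe, 1956). However, no estimate of the probabilities from the individual counts eliminates the problem.

**Proposition 4.1.** *Fix $n$ and $\varphi:\{0,\dots,n\}\to(0,1)$, and plug $\varphi(N_{ji}(1))$ into the Bayes rule. There are $p\ne q$ in $(0,1)$ such that, if $(p_i,q_i)=(p,q)$ for all $i$, the lower limit of the error as $d\to\infty$ is at least $\frac12$.*

**Proof.** If $\varphi$ is constant, the error is $\frac12$. Otherwise let
$$G(p,t)=E[p\log\varphi(B)+(1-p)\log(1-\varphi(B))],\qquad B\sim\mathrm{Bin}(n,t).$$
Under class 1, each term of the score has mean $G(p,p)-G(p,q)$. If this is never negative, then for every $p\in(0,1)$,
$$0=\partial_tG(p,p)=\sum_{k=0}^n\binom nkp^k(1-p)^{n-k}\Big[k\log\frac{\varphi(k)}{\varphi(k-1)}+(n-k)\log\frac{1-\varphi(k+1)}{1-\varphi(k)}\Big],$$
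where terms with coefficient zero are omitted. Every bracket must vanish. Taking $k=0,1,\dots,n-1$ in turn shows that $\varphi$ is constant, a contradiction.

So the mean is negative for some $p,q$. By the law of large numbers, the class 1 error then tends to 1. □

We therefore change the logarithm itself. Put
$$v(k)=\sum_{l=1}^{\min(k,n-1)}\frac1l,\qquad \xi_i=v(N_{1i}(X_i))-v(N_{2i}(X_i)).$$
The *harmonic rule* chooses class 1 when $\sum_i\xi_i>0$. It is linear in $X$, and we denote its error by $L^{\mathrm h}_{n,d}$.

Replacing logarithms of counts by harmonic numbers is a known device in entropy and divergence estimation (Grassberger, 1988; see also Zhang and Grabchak, 2014). With the truncation at $n-1$, every coordinate favors the correct class on average, whatever its parameters.

**Lemma 4.1.** *Let $w(t)=1-t^n-(1-t)^n$. For all $p_i,q_i\in[0,1]$,*
$$E_1\xi_i=\int_{q_i}^{p_i}\frac{(p_i-t)\,w(t)}{t(1-t)}\,dt\ \ge\ c\,h_i^2\min(1,\lambda+nh_i^2).$$

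**Proof.** Drop the index $i$, and let $g(t)=Ev(\mathrm{Bin}(n,t))$. Then
$$g'(t)=n\sum_{k=0}^{n-2}\frac{P(\mathrm{Bin}(n-1,t)=k)}{k+1}=\frac{w(t)}t.$$
The identity follows from $E_1\xi=p[g(p)-g(q)]+(1-p)[g(1-p)-g(1-q)]$.

For $t\le\frac12$ we have $w(t)\ge(1-t)(1-(1-t)^{n-1})\ge c\min(1,nt)$, and $w$ is symmetric about $\frac12$. Let $\omega\ge\lambda/n$ be the maximum of $t(1-t)$ between $p$ and $q$. It follows that
$$E_1\xi\ge\frac{c(p-q)^2}{\omega+1/n}.$$
For any $t$ between $p$ and $q$, we have $h^2\le(p-q)^2[1/t+1/(1-t)]$. Also $h^2\le2|p-q|$. Hence $(p-q)^2\ge ch^2(\omega+h^2)$, which proves the inequality. □

**Lemma 4.2.** *For all $p_i,q_i\in[0,1]$ and $0\le s\le\frac14$,*
$$\log E_1e^{-s\xi_i}\le-cs\,h_i^2\min(1,\lambda+nh_i^2)+Cs^2/n.$$

**Proof.** See Appendix B.

### 4.1. Error of the harmonic rule

Define
$$\mathcal E(H,\lambda)=\min\Big\{H,\ \frac{nH^2}d\min\Big(1,\lambda+\frac{nH}d\Big)^2\Big\}.$$
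This is nondecreasing in both arguments.

**Theorem 4.1.**

1. *For all $n\ge2$, $d\ge1$ and $p_i,q_i\in[0,1]$, we have $L^{\mathrm h}_{n,d}\le\exp\{-c\,\mathcal E(H,\lambda)\}$.*
2. *Under Condition B and $\liminf d/n>0$, formula (6) holds for $L^{\mathrm h}_{n,d}$ with $b_1=b_2=0$. In this case the harmonic rule is persistent if and only if (9) holds.*

**Proof.** (1) Let $\rho=\min(1,\lambda+nH/d)$. The coordinates with $h_i^2\ge H/(2d)$ account for at least half of $H$. So Lemma 4.2 and independence give
$$P_1\Big(\sum_i\xi_i\le0\Big)\le\exp\{-csH\rho+Cs^2d/n\},\qquad0\le s\le\tfrac14.$$
Optimizing over $s$ gives the bound $\exp\{-c\min(H\rho,nH^2\rho^2/d)\}$. If $\rho<1$, then $nH/d<1$ and the second entry is the smaller. Thus the minimum always equals $\mathcal E(H,\lambda)$. Class 2 is symmetric.

(2) The proof of Lemma 3.2 uses only two properties of $u$: that $|u(k)-\log k|\le C/k$ for $1\le k\le n$, and that $|u(0)|\le C\log n$. Both hold for $v$ minus Euler's constant, so the lemma applies to the harmonic score.

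By Lemma 4.1, the bias of this score in class 1 is
$$b_1^{\mathrm h}=-\sum_i\int_{q_i}^{p_i}\frac{(p_i-t)(1-w(t))}{t(1-t)}\,dt.$$
We have $1-w(t)\le2e^{-nt(1-t)}\le2/(nt(1-t))$. Therefore
$$|b_1^{\mathrm h}|\le\frac4n\sum_{i,x}\frac{(p-q)^2}{pq}\le\frac{16H}\lambda,$$
and likewise for $b_2^{\mathrm h}$. The proof of (6) now applies with $b_j^{\mathrm h}$ in place of $b_j$.

These biases can be dropped. If $H=O(\sigma)$, they are $o(\sigma)$. If $H/\sigma\to\infty$, the right side of (6) tends to 0 with or without them, by (2). The calculation leading to (9) completes the proof. □

In Example 2, the harmonic rule has error at most $e^{-c\sqrt n}$.

### 4.2. A lower bound for all classifiers

Let $\Theta(H_0,\lambda_0)$ be the set of parameters with $H\ge H_0$ and $\lambda\ge\lambda_0$. Write $L(g)$ for the error of a rule $g$. The rule may be randomized and may depend on $H_0$ and $\lambda_0$.

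**Theorem 4.2.** *For all $n\ge2$, $1\le H_0\le d$ and $0\le\lambda_0\le n/16$,*
$$\tfrac18e^{-C\mathcal E(H_0,\lambda_0)}\le\inf_g\sup_{\Theta(H_0,\lambda_0)}L(g)\le\sup_{\Theta(H_0,\lambda_0)}L^{\mathrm h}_{n,d}\le e^{-c\,\mathcal E(H_0,\lambda_0)}.$$

The lower bound hides rare informative variables among uninformative ones of frequency $1/n$. This idea comes from lower bounds for two-sample testing (Diakonikolas and Kane, 2016; Canonne et al., 2017).

**Proof.** Only the first inequality remains to be proved. We use the fact that the Bayes error between two laws is at least one quarter of the square of their Hellinger affinity. Put $y=nH_0/d$ and $\rho=\min(1,\lambda_0+y)$, and let $y_0<1$ be a small absolute constant.

*Case $y\ge y_0$.* Here $\mathcal E\ge y_0^3H_0$. Take $q_i=1-p_i$ with $h_i^2=H_0/d\le1$. Then $\lambda\ge n/16$, and the Bayes error itself is at least $\frac14(1-H_0/(2d))^{2d}\ge\frac14e^{-2H_0}$.

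*Case $y<y_0$.* Define $a=2\lambda_0/n$ and $\sqrt b=\sqrt a+2\sqrt{y/n}$. For small $y_0$ we have $b\le\frac12$, and
$$4y/n\le h^2(a,b)\le8y/n,\qquad nb\le8(\lambda_0+y).$$
Let $r=1/n$ if $b\le1/n$, and $r=\frac12$ otherwise. Draw the pairs $(p_i,q_i)$ independently, equal to $(r,r)$, $(a,b)$, $(b,a)$ with probabilities $\frac12,\frac14,\frac14$.

We always have $\lambda\ge\lambda_0$. By Hoeffding's inequality, at least $d/4$ pairs are of the last two types, except with probability at most $e^{-d/8}$. On that event $H\ge H_0$.

Let $f_t$ be the $\mathrm{Bin}(n,t)$ probability function. Under the prior, the triples $(N_{1i}(1),N_{2i}(1),X_i)$ are i.i.d. given the class $j$. Their laws $F_j$ satisfy
$$F_1-F_2=\tfrac14\big(a(x)-b(x)\big)\big(f_a\otimes f_b-f_b\otimes f_a\big),$$
$$F_1+F_2=r(x)\,f_r\otimes f_r+\tfrac14\big(a(x)+b(x)\big)\big(f_a\otimes f_b+f_b\otimes f_a\big).\tag{10}$$
For any two laws, $\sum(P-Q)^2/(P+Q)$ lies between $h^2(P,Q)$ and $2h^2(P,Q)$. Let $\Delta$ be this quantity for $F_1,F_2$. We claim that
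$$\Delta\le Cy^2\rho^2/n.\tag{11}$$

If $b>1/n$, then $\rho\ge\frac18$. Keeping only the second term of (10) in the denominator gives
$$\Delta\le\tfrac14\cdot2h^2(a,b)\cdot4n\,h^2(a,b)\le128y^2/n,$$
which proves (11).

If $b\le1/n$, then $\rho=\lambda_0+y$, and we keep only the first term of (10). For the inner product $\langle f,f'\rangle=\sum ff'/f_r$,
$$\langle f_s,f_t\rangle=\Big(1+\frac{(s-r)(t-r)}{r(1-r)}\Big)^n.$$
On $[0,r]^2$ this function is at most $e^2$, and its mixed second derivative is at most $Cn^2$. Hence $\|f_a\|\le e$ and $\|f_a-f_b\|\le Cn(b-a)$. Also $\|f_a\otimes f_b-f_b\otimes f_a\|\le2\|f_a\|\,\|f_a-f_b\|$. It follows that
$$\Delta\le C\frac{(b-a)^2}{r(1-r)}\,n^2(b-a)^2\le Cn^3(b-a)^4.$$
Since $(b-a)^2\le4b(\sqrt b-\sqrt a)^2\le Cy\rho/n^2$, (11) holds again.

For small $y_0$ we have $\Delta\le\frac1{32}$. Moreover $d\ge2/y_0$, so we may assume $e^{-d/16}\le\frac18$. Every rule therefore has maximal error over $\Theta(H_0,\lambda_0)$ at least
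$$\tfrac14(1-\Delta/2)^{2d}-e^{-d/8}\ge\tfrac18e^{-2d\Delta}.$$
By (11), $d\Delta\le CnH_0^2\rho^2/d=C\mathcal E(H_0,\lambda_0)$. □

**Corollary 4.1.** *Let $H_0\to\infty$, $H_0\le d$ and $0\le\lambda_0\le n/16$. A rule that is persistent uniformly over $\Theta(H_0,\lambda_0)$ exists if and only if*
$$\frac{H_0}{\max\{\sigma,\ \min(\sigma/\lambda_0,\ \sigma^{3/2})\}}\to\infty.$$
*In that case the harmonic rule is such a rule.*

**Proof.** By (2), $L_d^*\to0$ uniformly over $\Theta(H_0,\lambda_0)$. So Theorem 4.2 reduces the question to whether $\mathcal E(H_0,\lambda_0)\to\infty$. This holds exactly when
$$\min\{H_0/\sigma,\ \max(H_0\lambda_0/\sigma,\ H_0^2/\sigma^3)\}\to\infty,$$
which is the stated condition. □

Theorems 3.2 and 3.3 and Corollary 4.1 give the table in the introduction. We have not determined the best constants in Theorem 4.2. Nor have we found the threshold of the plug-in rule in the narrow range where $\lambda\to\infty$ too slowly for Condition B; Corollary 4.1 does cover that range for the harmonic rule.

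## Appendix A. Proofs of Lemmas 3.1 and 3.2

Throughout this appendix, $B\sim\mathrm{Bin}(n,p)$ and $\mu=np\ge\lambda$.

**Proof of Lemma 3.1.** Let $\gamma(p)=Eu(B)-\log(np)$. Then
$$b_1=\sum_{i,x}p\,[\gamma(p)-\gamma(q)],\qquad b_2=\sum_{i,x}q\,[\gamma(p)-\gamma(q)].$$
With $B'\sim\mathrm{Bin}(n-1,p)$, we have $\gamma'(p)=nE[u(B'+1)-u(B')]-1/p$. Taylor expansion gives, uniformly in $k\ge0$,
$$u(k+1)-u(k)=\frac1{k+1}+\frac{\frac12-\frac1n}{(k+1)(k+2)}+O\Big(\frac1{(k+1)(k+2)(k+3)}+I(k=0)\log n\Big).$$
Applying (3) to $B'$, we obtain, uniformly in $\mu\ge\lambda$,
$$np^2\gamma'(p)=\tfrac12+o(1)+O\big(1/\mu+\mu^2e^{-\mu}\log n\big).$$
Condition B implies $\log n\le e^{\mu/2}$ for large $n$, so the right side is $\frac12+o(1)$. Integration gives
$$\gamma(p)-\gamma(q)=(1+o(1))\frac{p-q}{2npq}.$$
This proves (4) and $|b_j|\le D$.

Finally, put $z=|\sqrt p-\sqrt q|$. Then $|p-q|=2z\sqrt{\min(p,q)}+z^2$, so
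$$D\le\frac2{\sqrt{n\lambda}}\sum_{i,x}z+\frac H\lambda.$$
The Cauchy–Schwarz inequality gives $\sum_{i,x}z\le\sqrt{2dH}$, and (5) follows. □

**Proof of Lemma 3.2.** We first show that, for some $\varepsilon_n\to0$ and all $\mu\ge\lambda$,
$$u(B)-\log\mu=\frac{B-\mu}\mu+\zeta,\qquad E\zeta^2\le\frac{\varepsilon_n}\mu.\tag{A.1}$$
There are three ranges of $B$.

- On $\{B\ge\mu/2\}$, we have $|\zeta|\le(B-\mu)^2/\mu^2+C/\mu$. This range contributes at most $C/\mu^2$ to $E\zeta^2$.
- On $\{1\le B<\mu/2\}$, we have $|\zeta|\le C+\log\mu$. This event has probability at most $e^{-\mu/8}$, so it also contributes at most $C/\mu^2$.
- On $\{B=0\}$, we have $|\zeta|\le C\log n$. This event has probability at most $e^{-\mu}$.

Thus $\mu E\zeta^2\le C/\lambda+C\lambda e^{-\lambda}\log^2n$, which tends to 0 by Condition B.

Take $j=1$. By (A.1), $\hat\delta-\delta=U+R$, where
$$U=\sum_i\Big[\frac{N_{1i}(X_i)}{np_i(X_i)}-\frac{N_{2i}(X_i)}{nq_i(X_i)}\Big]$$
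and $R$ collects the remainders. Since $E_1(U\mid X)=0$, we have $E_1R=b_1$. By independence of the coordinates,
$$\operatorname{var}_1R\le2\varepsilon_n\sum_{i,x}\Big(\frac1n+\frac p{nq}\Big)\le2\varepsilon_n(2\sigma^2+D).$$
The conditional variance of $U$ given $X$ and its mean are
$$V=\frac1n\sum_i\Big[\frac1{p_i(X_i)}+\frac1{q_i(X_i)}-2\Big],\qquad E_1V=\sigma^2+\sum_{i,x}\frac{p-q}{nq}.$$
So $|E_1V-\sigma^2|\le D$. By (5), $D\le\sigma^2+2H/\lambda$, and part (1) follows.

Under the assumptions of part (2), (5) gives $D=o(\sigma^2)$. Hence $R=b_1+o_p(\sigma)$. The variable $V$ is a sum of independent terms in $[0,2/\lambda]$, so $\operatorname{var}_1V\le(2/\lambda)E_1V$. Therefore $V/\sigma^2\to1$ in probability.

Given $X$, the variable $U$ is a sum of $2nd$ independent centered terms, each bounded by $1/\lambda$. By the Berry–Esseen inequality, the Kolmogorov distance between the conditional law of $U/\sqrt V$ and the standard normal law is at most $C/(\lambda\sqrt V)$. This tends to 0 in probability, which proves part (2). □

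## Appendix B. Proof of Lemma 4.2

Drop the index $i$. Values $x$ with $p(x)=0$ do not occur under $P_1$ and are omitted from expectations.

*Case $h^2\ge48/n$.* Put $\bar p(x)=\exp\{v(N_1(x))-\sum_{l=1}^n1/l\}$, and define $\bar q$ from $N_2$ in the same way. Then $\xi=\log(\bar p/\bar q)(X)$. Comparing sums with integrals gives
$$\bar q(x)\le\frac{N_2(x)+1}{n+1},\qquad \bar p(x)\ge e^{-1/n}\,\frac{N_1(x)+\frac12}{n+\frac12}.$$
Let $q^+(x)=q(x)+1/n$, so that $E\bar q(x)\le q^+(x)$. Since $\sum_x(\sqrt p-\sqrt{q^+})^2\ge h^2/2-2/n$, Jensen's inequality gives
$$E_1\sqrt{(\bar q/p)(X)}\le\sum_x\sqrt{pq^+}=1+\frac1n-\frac12\sum_x\big(\sqrt p-\sqrt{q^+}\big)^2\le1-\frac{h^2}4+\frac2n.$$
Next, $\frac1{k+1/2}\le\frac1{k+1}+\frac2{(k+1)(k+2)}$ for $k\ge0$. So (3) gives
$$E_1(p/\bar p)(X)\le e^{1/n}(1+4/n)\le e^{5/n}.$$
By the Cauchy–Schwarz and Jensen inequalities,
$$E_1e^{-\xi/4}\le\Big(E_1\sqrt{\bar q/p}\Big)^{1/2}\big(E_1\,p/\bar p\big)^{1/4}\le e^{-h^2/8+3/n}\le e^{-h^2/16}.$$
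For $s\le\frac14$, it follows that $E_1e^{-s\xi}\le(E_1e^{-\xi/4})^{4s}\le e^{-sh^2/4}$, as required.

*Case $h^2<48/n$.* We have $e^{-s\xi}\le1-s\xi+s^2\xi^2e^{|\xi|/4}$. By Lemma 4.1, it is enough to prove
$$E_1\xi^2e^{|\xi|/4}\le C/n.\tag{B.1}$$
Fix $x$, and put $T=(N_1(x)+1)/(N_2(x)+1)$. Since $1/l\le2\log(1+1/l)$, we have $|\xi|\le2|\log T|$ on $\{X=x\}$. On this event, therefore,
$$\xi^2e^{|\xi|/4}\le C(T+T^{-1}-2).$$
Let $\mu=np(x)$ and $\mu'=nq(x)$, so that $|\sqrt\mu-\sqrt{\mu'}|\le7$. If $\mu\le196$, then $E(T+T^{-1}-2)\le\mu+\mu'\le C$. If $\mu>196$, then $\mu'\asymp\mu$, and (3) gives
$$E(T+T^{-1}-2)\le\frac{\mu+1}{\mu'}+\frac{\mu'+1}\mu-2=\frac{(\mu-\mu')^2}{\mu\mu'}+\frac1\mu+\frac1{\mu'}\le\frac C\mu.$$
Multiplying by $p(x)=\mu/n$ and summing over $x$ proves (B.1). □

## References

Anscombe, F.J., 1956. On estimating binomial response relations. Biometrika 43, 461–464.

Berend, D., Kontorovich, A., 2015. A finite sample analysis of the naive Bayes classifier. J. Mach. Learn. Res. 16, 1519–1545.

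Bickel, P.J., Levina, E., 2004. Some theory for Fisher's linear discriminant function, 'naive Bayes', and some alternatives when there are many more variables than observations. Bernoulli 10, 989–1010.

Canonne, C.L., Diakonikolas, I., Kane, D.M., Stewart, A., 2017. Testing Bayesian networks. In: Proc. Conference on Learning Theory.

Diakonikolas, I., Kane, D.M., 2016. A new approach for testing properties of discrete distributions. In: Proc. IEEE Symposium on Foundations of Computer Science.

Fan, J., Fan, Y., 2008. High-dimensional classification using features annealed independence rules. Ann. Statist. 36, 2605–2637.

Gerber, P.R., Polyanskiy, Y., 2024. Likelihood-free hypothesis testing. IEEE Trans. Inform. Theory 70.

Grassberger, P., 1988. Finite sample corrections to entropy and dimension estimates. Phys. Lett. A 128, 369–373.

Greenshtein, E., Ritov, Y., 2004. Persistence in high-dimensional linear predictor selection and the virtue of overparametrization. Bernoulli 10, 971–988.

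Huang, D., Meyn, S., 2012. Classification with high-dimensional sparse samples. In: Proc. IEEE International Symposium on Information Theory.

Meshalkin, L.D., Serdobol'skii, V.I., 1979. Classification errors in the case of multidimensional distributions. Theory Probab. Appl. 23, 741–750.

Park, J., 2009. Independent rule in classification of multivariate binary data. J. Multivariate Anal. 100, 2270–2286.

Park, J., Ghosh, J.K., 2007. Persistence of plug-in rule in classification of high dimensional multivariate binary data. J. Statist. Plann. Inference 137.

Zhang, Z., Grabchak, M., 2014. Nonparametric estimation of Kullback–Leibler divergence. Neural Comput. 26, 2570–2593.
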